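\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\W}{\mathbf W}
\newcommand{\Wh}{\widehat{\mathbf W}}
\newcommand{\Wt}{\widetilde{\mathbf W}}
\newcommand{\Y}{\mathbf Y}
\newcommand{\M}{\mathbf M}
\newcommand{\bXi}{\boldsymbol\Xi}
\newcommand{\E}{\mathbb E}
\newcommand{\Rs}{\mathcal R^\star}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Nb}{\operatorname{Nb}}

\title{Polynomial-Time Group-Aware Matrix Completion:\\
Near-Minimax Risk at Bounded Overlap and Low Noise,\\
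and a Conditional Barrier at High Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-aware matrix completion assumes that each of many overlapping categories of rows forms a low-rank submatrix. The hope is that a poorly observed category can borrow information from those it overlaps. We determine how much an efficient algorithm can borrow. Consider an $n\times m$ matrix with entries in $[-1,1]$, each observed with probability $p\le1/2$, and put $d=n+m$. The categories may be any cover of the rows in which the ranks and the number of categories per row are $d^{o(1)}$. We give a polynomial-time estimator whose mean squared error, without noise, is within a factor $d^{o(1)}$ of the minimax risk. It needs no singular-value gap and no lower bound on category sizes. With Gaussian noise of known variance $\sigma^2$, the same holds up to an additive $d^{o(1)}\sigma^2/\sqrt{pm}$. At every noise level, a variant has polynomially small risk whenever any estimator does. Some loss at high noise is unavoidable under the hypergraph planted clique conjecture: for a design with two crossed attributes and rank one, the minimax risk is $O(n^{-1/3}\log n)$, while polynomial-time estimators incur $n^{-1/4-o(1)}$. We also show that the box-constrained sum of nuclear norms (GAME) returns almost zero, for all positive weights, once $p$ times the largest category size is small. Our main tool is a linear program that either finds a small set of rows with few neighbors, or certifies that local rank constraints force most rows near one low-dimensional subspace.
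\end{abstract}

\section{Introduction}

A user of a recommendation system has an age group and a location. A recorded neuron has a brain region and a session. Each label selects a set of rows of the data matrix, and that submatrix may have low rank even when the whole matrix does not. Golubovic, Shen, Allen and Zikry \cite{game} proposed Group-Aware Matrix Estimation (GAME) for such data. It penalizes the nuclear norm of every category, so that shared rows can carry information between categories.

Their guarantee does not exhibit this transfer. It asks that each category be sampled well enough to be completed alone, and overlap enters the bound as a cost. This leaves open the question that motivates the model: \emph{can an efficient algorithm extract the information that the overlap contains?} The constraints are nonconvex and coupled through an arbitrary hypergraph. Moreover, the rows that link two categories may be zero or nearly dependent, so the estimator does not know which links are informative.

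We answer this question, up to subpolynomial factors, for bounded overlap and low noise. We also give evidence that the answer changes at high noise.

\paragraph{Contributions}
\begin{itemize}
\item \textbf{An efficient, nearly minimax estimator.} Let ranks and overlap be $d^{o(1)}$. Cohesive-Block Estimation (CBE) attains the minimax risk within a factor $d^{o(1)}$ when $\sigma^4\le1/(pm)$, and its square root within that factor when $\sigma\le1$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:opt}). The bound tolerates approximately low-rank categories. Without noise, it extends to block-wise and product-form missingness.
\item \textbf{A certifiable local-to-global theorem.} A linear program that reads only the labels identifies sets of rows on which the local constraints force approximate global low rank (Theorem~\ref{thm:global}).
\item \textbf{A limit on overlapping nuclear norms.} Whatever its positive weights, box-constrained GAME needs $p\gtrsim1/\max_c|I_c|$ (Proposition~\ref{prop:game}). On explicit noiseless designs it needs $m^{1-\gamma}$ observations per row where CBE needs $m^\gamma$, for any fixed $\gamma>0$.
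\item \textbf{A computational barrier.} Under the hypergraph planted clique conjecture, no polynomial-time estimator attains the minimax rate at all noise levels, even with two attributes and rank one (Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{sec:main} gives the model, algorithm and guarantees, and Section~\ref{sec:crossed} treats crossed designs. Proofs are in the appendices.

\section{Related Work}

\subsection{Completion under global and local rank constraints}

For one global rank constraint, nuclear-norm and spectral estimators attain the noisy minimax rate up to logarithms \cite{nw,klt,klopp}. Recent work sharpens the sampling requirement in that model \cite{hariri,yan}. These results give nothing when the global rank is full. Local low-rank approximation \cite{llorma} and high-rank completion \cite{ebn} work with neighborhoods that contain enough data to be completed separately.

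The closest work is \cite{game}. For bounded overlap and $N$ observations, its bound has order $\sigma^2\log d\,\sum_c r_c(|I_c|\vee m)/N$, so each category pays for its own $m$ columns. We know of no earlier efficient guarantee that competes with the minimax risk for general overlapping categories.

\subsection{Limits of sums of norms}

For simultaneously structured signals, a sum of norms often does no better than its best summand \cite{oymak,mu}. Proposition~\ref{prop:game} is a statement of this kind for row categories and entrywise sampling.

\subsection{Local-to-global arguments and reductions}

Many local linear dependencies can force low global rank \cite{bdwy}, and expansion turns local correlation into global correlation \cite{brs}. Our certificate is in this tradition. It handles arbitrary category sizes, degenerate rows and approximate constraints. We round it by comparing consecutive norms and taking level sets, as in \cite{abs}. Covering by separated clusters follows network decomposition \cite{ls}. Discarding badly fitted rows while letting the fitted rank grow is an idea from partial matrix completion \cite{kllst}.

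Our reduction uses Gaussianization and cloning \cite{mw,bbh} and rotations \cite{bb}. Hiding one planted structure among simulated ones appears in \cite{kvwx}.

\section{Cohesive-Block Estimation (CBE)}\label{sec:main}

\subsection{Problem Formulation}

The unknown matrix $\W\in\mathbb R^{n\times m}$ has rows $w_i$. Each category $c\in\mathcal C$ is a known nonempty set $I_c\subseteq[n]$ with a rank bound $1\le r_c\le r$. We write $\W_c$ and $\W_B$ for the submatrices with rows $I_c$ and $B$. Put $d=\max\{n+m,16\}$. The letters $C,c_0$ denote positive universal constants, and $C$ may change between occurrences. Running times count real arithmetic, singular value decompositions and sampling from explicit densities in the usual way.

\begin{assumption}[Cover and Overlap]\label{a:cover}
Every row lies in at least one and at most $\kappa$ categories.
\end{assumption}
\begin{assumption}[Bounded Entries]
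$\W\in[-1,1]^{n\times m}$.
\end{assumption}
\begin{assumption}[Sampling and Noise]\label{a:noise}
Each entry belongs to $\Omega$ independently with probability $0<p\le1/2$. On $\Omega$ we see $X_{ij}=W_{ij}+E_{ij}$, with independent $E_{ij}\sim N(0,\sigma^2)$. Both $p$ and $\sigma\ge0$ are known.
\end{assumption}

The model and its minimax risk are
\[
\mathcal M=\{\W\in[-1,1]^{n\times m}:\rank\W_c\le r_c\ \ \forall c\},\qquad
\Rs=\inf_{\Wh}\sup_{\W\in\mathcal M}\frac{\E\|\Wh-\W\|_F^2}{nm}.
\]
The infimum is over all estimators, efficient or not. We measure misspecification by
\[
\xi(\W)=\frac1{nm}\sum_c\min_{\rank\M\le r}\|\W_c-\M\|_F^2 ,
\]
which vanishes on $\mathcal M$.

A family of nonempty row sets is \emph{separated} if no category meets two of them. Define
\begin{equation}\label{eq:rho}
s=\frac{1+\sigma^2}{p},\qquad
\Psi(s)=\max_{\mathcal B\text{ separated}}\sum_{B\in\mathcal B}\min\{|B|,s\},\qquad
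\rho=\min\Big\{1,\frac sm\Big\}+\frac{\Psi(s)}n .
\end{equation}
About $s$ entries must share a sign before that sign can be learned. Thus $\Psi(s)$ counts the rows that can be hidden in unrelated groups too small to learn. Note that $\Psi$ is nondecreasing and $\Psi(\lambda s)\le\lambda\Psi(s)$ for $\lambda\ge1$.

\subsection{Algorithm}

Write $B_c=B\cap I_c$, and let $\avg_Af$ be the mean of $f$ over $A$. Fix integers $\ell\ge1$ and $Z\ge4$.

\begin{definition}[Cohesive Block]
A \emph{profile} on a nonempty set $B\subseteq[n]$ is a sequence $f_0,\dots,f_\ell:B\to[0,\infty)$ such that $\avg_Bf_t\le1$ for every $t$, and
\[
f_{t+1}(i)\le\avg_{B_c}f_t\qquad\text{whenever }i\in B_c\text{ and }t<\ell .
\]
The set $B$ is \emph{cohesive} if every profile has $\max_if_\ell(i)\le Z$.
\end{definition}

Cohesion is decided by $|B|$ linear programs. For a tolerance $\delta\in(0,1]$ we set
\begin{equation}\label{eq:par}
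\begin{gathered}
b=\log\frac{\kappa r\log d}{\delta},\qquad \Gamma=(b\log^2d)^{1/3},\qquad
\ell=\lceil\Gamma/b\rceil,\qquad Z=\lceil4e^\Gamma\rceil,\qquad a=\frac{2\kappa(r+1)\ell}{\delta},\\
\beta=\frac1{2Z(7a)^\ell},\qquad Q=\Big\lceil\frac{1+\log m}\beta\Big\rceil,\qquad
L=\kappa d^{1/\ell},\qquad D=L^{\lceil\log d/\Gamma\rceil}.
\end{gathered}
\end{equation}
If $b>\log d$, our estimators return zero.

The routine \textsc{Pack}$(U)$ of Lemma~\ref{lem:pack} returns a separated family of cohesive subsets of $U$ that covers at least $|U|/D$ rows. On each such block, most rows lie near a $Q$-dimensional subspace. CBE fits those rows and sends the rest back to be packed again.

The data are first split into independent copies with sampling rate $p'$ (Appendix~\ref{app:cbe}). Clipping means entrywise projection onto $[-1,1]$.

\begin{algorithm}[ht]
\caption{CBE, with $J=\lceil\log_2d\rceil$ and $\delta=1/(768J)$}\label{alg}
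\begin{algorithmic}[1]
\STATE $U\gets[n]$
\WHILE{$U\ne\emptyset$}
\STATE From a fresh copy, form $\Y$: observed values divided by $p'$, and zero elsewhere.
\FOR{$B\in\textsc{Pack}(U)$}
\STATE $B^0\gets B$
\FOR{$t=1,\dots,J$}
\STATE $\Wt^t\gets$ a best approximation of $\Y_{B^{t-1}}$ of rank at most $tQ$.
\STATE Score the error of each row of $\Wt^t$ on fresh copies (Lemma~\ref{lem:score}).
\STATE $B^t\gets B^{t-1}$ without its $\lfloor|B|/(2J)\rfloor$ highest-scoring rows.
\ENDFOR
\STATE Output the clipped rows of $\Wt^J$ indexed by $B^J$, and remove $B^J$ from $U$.
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\emph{One-pass CBE} is a simpler variant that takes any $\delta$. It calls \textsc{Pack} on the uncovered rows until $[n]$ is partitioned. On each block it returns the clipped rank-$Q$ truncation of $p^{-1}\mathcal P_\Omega\mathbf X$, where $\mathcal P_\Omega$ sets unobserved entries to zero.

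\subsection{Theoretical Guarantees of CBE}

Let
\[
\Lambda_\delta=\exp\Big(C(\log d)^{2/3}\big(\log(\kappa r\log d/\delta)\big)^{1/3}\Big),\qquad\Lambda=\Lambda_1,
\]
for a sufficiently large universal $C$. If $\kappa r=d^{o(1)}$, then $\Lambda=d^{o(1)}$.

\begin{theorem}[CBE Risk]\label{thm:main}
Under Assumptions~\ref{a:cover}--\ref{a:noise}, both estimators run in time polynomial in $d$ and the input length, and the following hold.
\begin{enumerate}
\item[(a)] CBE satisfies
\[
\frac{\E\|\Wh-\W\|_F^2}{nm}\le\Lambda\Big(\rho+\xi(\W)+\frac{\sigma^2}{\sqrt{pm}}\Big).
\]
\item[(b)] One-pass CBE satisfies
\[
\frac{\E\|\Wh-\W\|_F^2}{nm}\le4\delta+\Lambda_\delta\big(\rho+\xi(\W)\big).
\]
This remains true for any independent centered noise with $\E|E_{ij}|^k\le k!\,\sigma^k$ for all integers $k\ge1$.
\item[(c)] The minimax risk satisfies $\Rs\ge c_0\rho$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Comparison with All Estimators]\label{cor:opt}
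In the setting of Theorem~\ref{thm:main}, suppose $\kappa r=d^{o(1)}$, and take worst-case risks over $\mathcal M$.
\begin{enumerate}
\item[(i)] If $\sigma^4\le1/(pm)$, in particular if $\sigma=0$, then CBE has risk at most $d^{o(1)}\Rs$.
\item[(ii)] If $\sigma\le1$, then CBE has risk at most $d^{o(1)}\sqrt{\Rs}$.
\item[(iii)] For every $\gamma>0$ there is $\gamma'>0$ such that, at any noise level, $\Rs\le d^{-\gamma}$ implies that one-pass CBE with $\delta=d^{-\gamma'}$ has risk $O(d^{-\gamma'})$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Structured Missingness]\label{cor:miss}
Keep Assumption~\ref{a:cover}, let $\sigma=0$, and observe entries independently with known probabilities $p_{ij}\le1/2$. Suppose we are given a partition of $[n]\times[m]$ into $H$ product sets. On each one, either the $p_{ij}$ vary by a factor of at most two, or they are all at most $1/(nm)$. Then a polynomial-time estimator has risk over $\mathcal M$ at most $CH\Lambda$ times the minimax risk for this sampling scheme. If $p_{ij}=\alpha_i\alpha'_j$ with $\alpha_i,\alpha'_j\in[0,1]$, one can take $H=O(\log^2d)$.
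\end{corollary}

The next result concerns the restricted GAME estimator of \cite{game}, with its entry bound rescaled to one.

\begin{proposition}[GAME Below the Single-Category Threshold]\label{prop:game}
Under Assumptions~\ref{a:cover}--\ref{a:noise}, let $n_{\max}=\max_c|I_c|$. For any positive weights $\lambda_c$, possibly depending on the data, let $\Wh$ minimize
\[
\tfrac12\|\mathcal P_\Omega(\mathbf X-\M)\|_F^2+\sum_c\lambda_c\|\M_c\|_*
\qquad\text{over }\M\in[-1,1]^{n\times m}.
\]
Then $\E\|\Wh\|_F^2/(nm)\le\sqrt{p\,n_{\max}}$. In particular, if $p\,n_{\max}\le1$, its risk at the all-ones matrix is at least $(1-(p\,n_{\max})^{1/4})^2$.
\end{proposition}

\paragraph{Discussion.}
\textit{(i) What overlap buys.} For disjoint categories, $\Psi(s)=\sum_c\min\{|I_c|,s\}$, which is the cost of completing them separately. Adding categories can only decrease $\Psi$. In the setting of Corollary~\ref{cor:opt}(i), the risk is $\rho$ up to a factor $d^{o(1)}$. The polynomial order of the risk therefore depends on how the categories overlap, and not on their ranks.

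\textit{(ii) Why the algorithm is competitive.} Each round produces a separated family. A block pays for its columns once, at a cost of about $\min\{|B|,s\}$ rows. The same family is a prior on which every estimator pays that cost. So the algorithm constructs its own lower bound, and never needs to compute $\Psi$.

\textit{(iii) Subspace recovery.} Let $\varsigma_c$ be the smallest nonzero singular value of $\W_c\neq0$. Let $\Theta_c$ hold the principal angles between its row space and the top $\rank\W_c$ right singular vectors of $\Wh_c$. If $P_c$ projects onto the latter, then the Eckart--Young theorem gives
\[
\varsigma_c\|\sin\Theta_c\|_F\le\|\W_c(I-P_c)\|_F\le2\|\Wh_c-\W_c\|_F .
\]
Hence $\sum_c\varsigma_c^2\|\sin\Theta_c\|_F^2\le4\kappa\|\Wh-\W\|_F^2$. Theorem~\ref{thm:main} thus controls the category subspaces on average, even when a typical category has no observation in most columns.

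\section{Crossed Designs}\label{sec:crossed}

\subsection{Borrowing Strength on Grids}

Index the rows by $[K]^\kappa$ with $\kappa\ge2$, and let the categories be the axis-parallel lines. For $\kappa=2$, this is the complete region-by-session design.

If $B$ meets $x_B$ lines, the Loomis--Whitney inequality \cite{lw} and the AM--GM inequality give $|B|^{1-1/\kappa}\le x_B/\kappa$. A separated family has $\sum_Bx_B\le\kappa K^{\kappa-1}$. Since $\min\{|B|,s\}\le s^{1/\kappa}|B|^{1-1/\kappa}$, we obtain
\begin{equation}\label{eq:grid}
\Psi(s)/n\le s^{1/\kappa}/K .
\end{equation}

Fix $\kappa$ and $r$, and take $m=K^\kappa$, $\sigma=0$ and $p=m^{-1+\gamma}$, with $0<\gamma<1-1/\kappa$. CBE has risk at most $m^{-\gamma/\kappa+o(1)}$ from about $m^\gamma$ observations per row. GAME has worst-case risk at least $1-o(1)$, and it needs order $m^{1-1/\kappa}$ observations per row to improve on this.

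Both conclusions also hold for $m$ disjoint copies of the grid. There $\mathcal M$ contains matrices of full column rank, so guarantees based on global rank do not apply.

\subsection{A Computational Barrier at High Noise}

We use the hypergraph planted clique conjecture \cite{zx}, in the form of \cite[Conjecture~1]{lz}, at order ten.

\begin{assumption}[Hypergraph Planted Clique]\label{a:hpc}
Fix $\tau>0$ and clique sizes $k\le V^{1/2-\tau}$. Consider the $10$-uniform random hypergraph on $V$ vertices with edge probability $1/2$, with or without a uniformly planted $k$-clique. For every randomized polynomial-time test between the two, the sum of the error probabilities has lower limit greater than $1/2$ as $V\to\infty$.
\end{assumption}

\begin{theorem}[Statistical--Computational Gap]\label{thm:hard}
Take the grid with $\kappa=2$ and $r=1$. For an integer $N$, let $K=2N^3$, $n=K^2$, $m=N^4$, $p=1/2$ and $\sigma=N$. Then
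\[
\Rs\le Cn^{-1/3}\log n .
\]
Under Assumption~\ref{a:hpc}, for every $\gamma>0$, every polynomial-time estimator has worst-case risk over $\mathcal M$ at least $n^{-1/4-\gamma}$ for all large $N$.
\end{theorem}

Under this conjecture, Corollary~\ref{cor:opt}(i) therefore cannot hold at all noise levels, for CBE or any other efficient method.

\section{Discussion}

At bounded overlap and low noise, nearly all of the information carried by overlapping categories can be used in polynomial time. The overlap is used to decide which rows to pool, and ordinary low-rank fitting is applied afterwards. Adding up the categories' nuclear norms does not achieve this.

The results have three limitations. At constant noise, we attain the minimax rate only when $\Rs$ is at least about $(pm)^{-1/2}$, and otherwise we guarantee its square root. Theorem~\ref{thm:hard} uses growing noise and does not settle this case. Second, when $\kappa$ or $r$ is polynomial in $d$, so is $\Lambda$. Third, $\Lambda$ is large at practical sizes. We report no experiments and make no claim about performance on the data sets of \cite{game}.

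\appendix
\section{Theory for Cohesive Blocks}

\subsection{Notation and parameter sizes}

If $b>\log d$, then $\Lambda_\delta\ge d$ and $\rho\ge1/m$, so the zero estimator meets the claimed upper bounds. For part (a) of Theorem~\ref{thm:main}, note that $\delta=1/(768J)$ gives $b\le C\log(\kappa r\log d)$.

From now on assume $1\le b\le\log d$. Then $b\le\Gamma\le\log d$ and $\ell\le2\Gamma/b\le2\log d$. It follows that $7a\le56e^b$ and $\ell\log(7a)\le12\Gamma$. Also $\log L\le2b\log d/\Gamma$, so $\log D\le4b\log^2d/\Gamma^2=4\Gamma$. Hence
\begin{equation}\label{eq:sizes}
D,\quad Q,\quad 1/\beta,\quad 1/\delta,\quad \log d\quad\text{are all at most }e^{C\Gamma}\le d^C .
\end{equation}

For $A\subseteq B$, let $\Nb_B(A)$ be the union of the sets $B_c$ that meet $A$. It contains $A$.

\subsection{Finding cohesive blocks}

\begin{lemma}[Cut]\label{lem:cut}
If $B$ is not cohesive, one can find in polynomial time a nonempty $A\subseteq B$ with $|A|\le2|B|/Z$ and $|\Nb_B(A)|\le L|A|$.
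\end{lemma}

\begin{proof}
Linear programming gives a profile with $\max f_\ell>Z$. Put $g_t=(f_t-Z/2)_+$. By Markov's inequality, each $g_t$ is supported on at most $2|B|/Z$ rows. By convexity, $g_{t+1}(i)\le\avg_{B_c}g_t$ for $i\in B_c$.

We have $\|g_\ell\|_1\ge1$, so no $g_t$ vanishes identically. Since $\|g_0\|_1\le d$, some $t<\ell$ satisfies $\|g_t\|_1\le d^{1/\ell}\|g_{t+1}\|_1$. With $A_x=\{g_{t+1}>x\}$,
\[
\int_0^\infty|\Nb_B(A_x)|\,dx\le\sum_{c:B_c\neq\emptyset}|B_c|\max_{B_c}g_{t+1}
\le\sum_c\sum_{i\in B_c}g_t(i)\le\kappa\|g_t\|_1\le L\int_0^\infty|A_x|\,dx .
\]
So one of the at most $|B|$ nonempty level sets works.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
For every nonempty $U\subseteq[n]$, one can find in polynomial time a separated family of cohesive subsets of $U$ covering at least $|U|/D$ rows.
\end{lemma}

\begin{proof}
Define \textsc{Pack}$(U)$ as follows. Start with $U'=U$. If $U'$ is cohesive, output it and stop. Otherwise take $A\subseteq U'$ from Lemma~\ref{lem:cut} and output \textsc{Pack}$(A)$. Delete $\Nb_{U'}(A)$ from $U'$, and repeat until $U'$ is empty. No remaining row shares a category with $A$, so the output is separated.

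We claim that at least $L^{-h}|U|$ rows are covered if $|U|\le(Z/2)^h$. For $h=0$ this holds because singletons are cohesive. For $h\ge1$, each $A$ has at most $(Z/2)^{h-1}$ rows. By induction, deleting at most $L|A|$ rows covers at least $L^{1-h}|A|$ of them. A final cohesive set is covered entirely. This proves the claim, and we take $h=\lceil\log d/\Gamma\rceil$.

The inputs at any one recursion depth are disjoint, so there are $O(n(h+1))$ cohesion tests.
\end{proof}

\subsection{From local rank to global rank}

\begin{lemma}[A Common Direction]\label{lem:dir}
Let $B$ be cohesive and $G_0\subseteq B$ with $|G_0|\ge\delta|B|$. Let $u_i$, $i\in G_0$, be unit vectors. Suppose there are subspaces $U_c$ of dimension at most $r$ such that $\dist(u_i,U_c)^2\le\beta$ for $i\in G_0\cap I_c$. Then some $i_0\in G_0$ satisfies
\[
\sum_{i\in G_0}\langle u_i,u_{i_0}\rangle^2\ge\beta|B| .
\]
\end{lemma}

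\begin{proof}
Let $u_{ic}$ be the projection of $u_i$ onto $U_c$, and append a coordinate to form $z_{ic}=(u_{ic},1)$. Given $G_t$, put
\[
\Sigma_{ct}=\sum_{j\in G_t\cap I_c}z_{jc}z_{jc}^\top .
\]
The leverages $z_{ic}^\top\Sigma_{ct}^+z_{ic}$, for $i\in G_t\cap I_c$, sum to $\rank\Sigma_{ct}\le r+1$. Obtain $G_{t+1}$ by deleting every row whose leverage exceeds $a/|B_c|$ in one of its categories $c$. This deletes at most
\[
\sum_c\frac{(r+1)|B_c|}a\le\frac{\delta|B|}{2\ell}
\]
rows. Hence $G_\ell$ is nonempty. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dom}
z_{ic}z_{ic}^\top\preceq\frac a{|B_c|}\Sigma_{ct}\qquad\text{for }i\in G_{t+1}\cap I_c .
\end{equation}

Choose $i_0\in G_\ell$ and put $v=u_{i_0}$. On $G_0$ and $G_0\cap I_c$ respectively, define
\[
\psi(i)=\langle u_i,v\rangle^2+\beta,\qquad\psi_c(i)=2\langle u_{ic},v\rangle^2+3\beta .
\]
Since $\|u_i-u_{ic}\|^2\le\beta$, we have $\psi\le\psi_c\le7\psi$. The function $\psi_c$ is a positive semidefinite quadratic form in $z_{ic}$. So \eqref{eq:dom} gives
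\[
\psi(i)\le7a\,\avg_{B_c}(\psi\mathbf 1_{G_t})\qquad\text{for }i\in G_{t+1}\cap I_c .
\]
Put $\bar\psi=\avg_B(\psi\mathbf 1_{G_0})$. Then $f_t=\psi\mathbf 1_{G_t}/((7a)^t\bar\psi)$ is a profile. Cohesion and $\psi(i_0)\ge1$ give $\bar\psi\ge1/(Z(7a)^\ell)=2\beta$. The constant term of $\psi$ contributes at most $\beta$ to $\bar\psi$, and the claim follows.
\end{proof}

Let $V_c$ be the row space of a best approximation of $\W_c$ of rank at most $r$. Define
\[
\xi_i=\max_{c:\,i\in I_c}\dist(w_i,V_c)^2,\qquad
\zeta_B=1+\frac{\avg_B\xi_i}{\delta\beta}.
\]
Then $\sum_i\xi_i\le nm\,\xi(\W)$, and $\zeta_B=1$ when $\W\in\mathcal M$.

\begin{theorem}[Local-to-Global Rank]\label{thm:global}
Let $\W\in[-1,1]^{n\times m}$ and let $B$ be cohesive. There is a subspace $S\subseteq\mathbb R^m$ of dimension at most $Q$ such that $\dist(w_i,S)^2\le\zeta_B$ for all but at most $2\delta|B|$ rows of $B$.
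\end{theorem}

\begin{proof}
Set aside the rows with $\xi_i>\delta^{-1}\avg_B\xi_j$. There are at most $\delta|B|$ of them. Start with $S=\{0\}$, and write $e_i=\dist(w_i,S)^2$. Call a remaining row \emph{open} if $e_i>\zeta_B$. Since $1<e_i\le m$ on open rows, the potential
\[
\Phi=\sum_{i\text{ open}}(1+\log e_i)
\]
lies between $0$ and $|B|(1+\log m)$.

Suppose at least $\delta|B|$ rows are open. For these rows put $u_i=P_{S^\perp}w_i/\sqrt{e_i}$, and let $U_c=P_{S^\perp}V_c$. Then $\dist(u_i,U_c)^2\le\xi_i/e_i\le\beta$ for $i\in I_c$, so Lemma~\ref{lem:dir} applies. Add $u_{i_0}$ to $S$. This multiplies $e_i$ by $1-\phi_i$, where $\phi_i=\langle u_i,u_{i_0}\rangle^2$.

If row $i$ stays open, its term in $\Phi$ falls by $-\log(1-\phi_i)\ge\phi_i$. If it closes, its term falls by at least $1\ge\phi_i$. Closed rows stay closed. Thus $\Phi$ falls by at least $\beta|B|$, which can happen at most $Q$ times.
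\end{proof}

\section{Theory for the Risk of CBE}

Here $\|\cdot\|$ denotes the operator norm of a matrix or the Euclidean norm of a vector. Every clipped estimate has normalized error at most $4$. We may therefore assume $s<m$, since otherwise $\rho\ge1$. In particular, $s/m\le\rho$ and $pm>1$.

\subsection{Lemmas}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\Wt$ be a best approximation of $\mathbf A+\bXi$ of rank at most $q$. For every $\M$ of rank at most $q$,
\[
\|\Wt-\mathbf A\|_F^2\le2\|\M-\mathbf A\|_F^2+16q\|\bXi\|^2 .
\]
\end{lemma}

\begin{proof}
Put $x=\|\Wt-\mathbf A\|_F$ and $y=\|\M-\mathbf A\|_F$. Optimality gives
\[
x^2-y^2\le2\langle\bXi,\Wt-\M\rangle\le2\sqrt{2q}\,\|\bXi\|(x+y).
\]
Hence $x\le y+2\sqrt{2q}\,\|\bXi\|$.
\end{proof}

\begin{lemma}[Noise Spectral Bound]\label{lem:noise}
Suppose $pm\ge1$ and the noise satisfies the moment condition in Theorem~\ref{thm:main}(b). Let $\bXi=p^{-1}\mathcal P_\Omega\mathbf X-\W$. For each fixed $B$, with probability at least $1-d^{-10}$,
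\[
\|\bXi_B\|^2\le Cs(|B|+m)\log^2d .
\]
\end{lemma}

\begin{proof}
The entries are independent and centered. For $k\ge2$ they satisfy
\[
\E|\Xi_{ij}|^k\le2^kp^{1-k}k!\,(1+\sigma)^k\le\frac{k!}2R^{k-2}\cdot16s,\qquad R=\frac{2(1+\sigma)}p .
\]
Apply the subexponential matrix Bernstein inequality \cite[Theorem~6.2]{tropp} to the self-adjoint dilation. It gives
\[
\Pr(\|\bXi_B\|\ge x)\le d\exp\Big(-\frac{x^2/2}{16s(|B|+m)+Rx}\Big).
\]
Finally, $R^2\le8s/p\le8sm$.
\end{proof}

\begin{lemma}[Row Scores]\label{lem:score}
Fix a row $i$ and a vector $\tilde w$, and put $e=\|\tilde w-w_i\|^2/m$. From $O(\log d)$ independent data sets with sampling rate $p'$ and Gaussian noise level $\sigma'$, one can compute a score $\hat e$ such that, with probability at least $1-d^{-10}$,
\[
\frac e4-\nu\le\hat e\le\frac{3e}2+\nu,\qquad
\nu=\frac{8s'}m+\frac{3\sigma'^2}{\sqrt{p'm}},\qquad s'=\frac{1+\sigma'^2}{p'} .
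\]
\end{lemma}

\begin{proof}
Let $\bar w$ be $\tilde w$ after clipping. Put $e_1=\|\tilde w-\bar w\|^2/m$, which is known, and $e_2=\|\bar w-w_i\|^2/m$. Then $e_1+e_2\le e\le2(e_1+e_2)$. On one data set, the statistic
\[
\frac1{p'm}\sum_{j:(i,j)\text{ observed}}\big((X_{ij}-\bar w_j)^2-\sigma'^2\big)
\]
has mean $e_2$. With $\Delta_j=W_{ij}-\bar w_j\in[-2,2]$, its variance is at most
\[
\frac1{p'm^2}\sum_j\big(\Delta_j^4+4\sigma'^2\Delta_j^2+2\sigma'^4\big)\le\frac{4s'e_2}m+\frac{2\sigma'^4}{p'm}.
\]
Twice the square root of this is at most $e_2/2+\nu$. By Chebyshev's inequality, the statistic is within $e_2/2+\nu$ of $e_2$ with probability at least $3/4$. Let $\hat e$ be $e_1$ plus the median over the data sets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Each call to \textsc{Pack} covers at least a $1/D$ fraction of the uncovered rows. The partition is therefore a union of at most $\lceil D\log d\rceil$ separated families, and
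\[
\sum_B\min\{|B|,s\}\le\lceil D\log d\rceil\,\Psi(s).
\]
The partition does not depend on the data. So Lemma~\ref{lem:noise} holds on all of its blocks, except with probability at most $d^{-9}$.

A block with $|B|\le s$ has squared error at most $4m|B|$. For a larger block, apply Lemma~\ref{lem:trunc} with $\M$ the projection of $\W_B$ onto the subspace of Theorem~\ref{thm:global}. The squared error is at most
\[
2|B|\zeta_B+4\delta m|B|+CQs(|B|+m)\log^2d .
\]
Sum over blocks, divide by $nm$, and use \eqref{eq:sizes}. The failure event adds at most $4d^{-9}\le\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:cbe}

\paragraph{Splitting the data.}
Each block loses at most half of its rows in the inner loop. So each round finishes at least a $1/(2D)$ fraction of $U$, and there are at most $T=\lceil2D\log d\rceil$ rounds. We need $F=O(TJ\log d)\le e^{C\Gamma}$ independent copies of the data.

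Put $p'=1-(1-p)^{1/F}\ge p/F$. For each observed entry, draw a rate-$p'$ random subset of $[F]$, conditioned to be nonempty. Also draw independent standard normals $g_1,\dots,g_F$, with mean $\bar g$. In each selected copy $f$, record
\[
X_{ij}+\sigma\sqrt F\,(g_f-\bar g).
\]
These $F$ values have covariance $F\sigma^2I$. The copies are therefore independent data sets with rate $p'$ and noise variance $\sigma'^2=F\sigma^2$. Consequently
\begin{equation}\label{eq:split}
s\le s'\le F^2s,\qquad\nu\le8F^2s/m+3F^{3/2}\sigma^2/\sqrt{pm}.
\end{equation}
If $p'm<1$, then $\rho\ge1/F$ and the theorem is immediate. So assume $p'm\ge1$.

The blocks of a round are determined before its matrix $\Y$ is drawn. Each fitted row is determined before it is scored. Lemmas~\ref{lem:noise} and~\ref{lem:score} thus apply conditionally. There are at most $n$ rounds and at most $n^2(J+1)\le d^3$ applications, so all succeed except with probability at most $d^{-7}$. We work on this event.

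\paragraph{One block.}
Fix a block $B$. We have $\|(\Y-\W)_B\|^2\le m|B|\tau_B$, where
\[
\tau_B=Cs'\Big(\frac1m+\frac1{|B|}\Big)\log^2d .
\]
The same bound holds for every submatrix. Define
\[
\omega=1536J^2\big(Q\tau_B+\zeta_B/m+\nu\big),\qquad\eta_t=2^{-t}+\omega .
\]
We claim that every $i\in B^t$ satisfies $\|\tilde w_i^t-w_i\|^2\le m\eta_t$. This is true at $t=0$ with $\Wt^0=0$.

Assume the claim at $t-1$. Add the row space of $\Wt^{t-1}$ to the subspace $S$ of Theorem~\ref{thm:global}. The sum has dimension at most $tQ$. All but at most $2\delta|B|$ rows of $B^{t-1}$ lie within squared distance $\zeta_B$ of it. The others lie within squared distance $m\eta_{t-1}\le2m\eta_t$, by the induction hypothesis.

Write $e_i=\|\tilde w_i^t-w_i\|^2/m$. Lemma~\ref{lem:trunc} gives
\[
\sum_{i\in B^{t-1}}e_i\le|B|\Big(\frac{2\zeta_B}m+8\delta\eta_t+16JQ\tau_B\Big)\le\frac{|B|\eta_t}{48J}.
\]
The last step uses $8\delta=1/(96J)$ and the definition of $\omega$. Hence at most $\lfloor|B|/(2J)\rfloor$ rows have $e_i>\eta_t/24$. Since $\nu\le\eta_t/16$, every other row has score at most $\eta_t/8$.

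After the highest scores are discarded, all remaining scores are at most $\eta_t/8$. Each remaining row therefore has $e_i\le4(\eta_t/8+\nu)\le\eta_t$. This proves the claim.

\paragraph{Summing over blocks.}
Since $2^{-J}\le1/m\le\omega$, each output row of $B$ has squared error at most $m\min\{4,2\omega\}$. Use the first bound when $|B|\le s'$, and the second otherwise. The total squared error of these rows, divided by $m$, is at most
\[
e^{C\Gamma}\Big(\min\{|B|,s'\}+|B|\Big(\frac{s'}m+\nu\Big)+\frac1m\sum_{i\in B}\xi_i\Big).
\]
The blocks of each round are separated. Summing over all rounds therefore gives
\[
\sum_B\min\{|B|,s'\}\le T\Psi(s')\le TF^2\Psi(s),\qquad
\sum_B|B|\le Tn,\qquad\sum_B\sum_{i\in B}\xi_i\le Tnm\,\xi(\W).
\]
Divide by $n$ and apply \eqref{eq:sizes} and \eqref{eq:split}. The failure event adds at most $4d^{-7}\le\rho$. All loop counts are polynomial in $d$, which gives the running time. \qed

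\subsection{Proof of Theorem~\ref{thm:main}(c)}

We use two priors built from independent uniform signs.

For the first, take a separated family attaining $\Psi(s)$, and shrink each set $B$ to $\min\{|B|,\lceil s\rceil\}$ rows. Give all rows of $B$ the same random sign vector, independently across sets. Set all other rows to zero. Every category has rank at most one.

For the second, fill the first $\min\{m,\lceil s\rceil\}$ entries of each row with a single random sign, independently across rows. Set all other entries to zero. The whole matrix has rank one.

In both priors, each sign affects at most $2s$ entries. For one entry, the Hellinger affinity between the two values of the sign is $1-x$, where
\[
x=p\big(1-e^{-1/(2\sigma^2)}\big)\le\min\Big\{\frac12,\frac3{2s}\Big\},
\]
and $x=p$ when $\sigma=0$. Given all other signs, the affinity for the whole data set is at least $(1-x)^{2s}\ge e^{-6}$.

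Two laws with affinity $\alpha$ cannot be distinguished with average error below $\alpha^2/4$. So every entry carrying a sign has Bayes squared error at least $e^{-12}/4$. The fractions of such entries are at least $\Psi(s)/n$ and $\min\{1,s/m\}$ respectively. The larger of these is at least $\rho/2$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
If $s\ge m$, then $\Rs\ge c_0$ and there is nothing to prove. Otherwise $1/(pm)\le\rho\le2$. The term $\sigma^2/\sqrt{pm}$ is then at most $\rho$ in case (i), and at most $\sqrt\rho$ in case (ii).

For (iii), $\delta=d^{-\gamma'}$ gives $\Lambda_\delta=d^{C\gamma'^{1/3}+o(1)}$. Choose $\gamma'\le\gamma/2$ so that $C\gamma'^{1/3}<\gamma/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:miss}]
Consider a product set $I\times I'$ of the first kind, with smallest probability $p>0$. Thin its observations to rate $p$, and run CBE with the categories restricted to $I$. The expected squared error there is at most $\Lambda|I||I'|\rho'$, where $\rho'$ is \eqref{eq:rho} for this subproblem.

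Extend the two priors of part (c) by zero outside $I\times I'$. They remain in $\mathcal M$. Their entries are sampled at rate at most $\min\{2p,1/2\}$, and halving $s$ at most halves $\rho'$. So every estimator has worst-case expected squared error at least $c_0|I||I'|\rho'/2$.

On a set of the second kind, return zero. The matrices $\pm\mathbf 1_{I\times I'}$ are both unobserved with probability at least $1/4$, so this is optimal up to a constant. Now sum over the $H$ sets.

For product probabilities, group the $\alpha_i$ and the $\alpha'_j$ by powers of $\sqrt2$, with one further group for values at most $1/(nm)$.
\end{proof}

\section{Theory for Overlapping Nuclear Norms}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Let $\mathbf G_c\in\partial\|\Wh_c\|_*$ be the subgradients in the optimality conditions. Fix a row $i$, with observed columns $\Omega_i$. Put
\[
g=\sum_{c:\,i\in I_c}\lambda_c(\mathbf G_c)_{i,:},\qquad\lambda=\sum_{c:\,i\in I_c}\lambda_c>0 .
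\]
Since $\|\mathbf G_c\|\le1$, we have $\|g\|\le\lambda$. For $j\notin\Omega_i$ the loss has zero derivative. Thus $-g_j$ is normal to $[-1,1]$ at $\widehat W_{ij}$, so $g_j\widehat W_{ij}\le0$. It follows that
\[
\langle g,\hat w_i\rangle\le\sum_{j\in\Omega_i}|g_j|\le\lambda\sqrt{|\Omega_i|}.
\]
On the other hand, $\|\Wh_c\|\le\sqrt{n_{\max}m}$, so
\[
\mathbf G_c\Wh_c^\top=(\Wh_c\Wh_c^\top)^{1/2}\succeq\frac{\Wh_c\Wh_c^\top}{\sqrt{n_{\max}m}}.
\]
Taking the diagonal entry at $i$ gives $\langle g,\hat w_i\rangle\ge\lambda\|\hat w_i\|^2/\sqrt{n_{\max}m}$. Hence
\[
\|\hat w_i\|^2\le\sqrt{n_{\max}m|\Omega_i|}.
\]
Take expectations, using $\E|\Omega_i|=pm$. The last assertion follows from the triangle inequality in $L^2$.
\end{proof}

\section{Theory for the Computational Barrier}

We prove Theorem~\ref{thm:hard}. Here $s=2(1+N^2)$, so \eqref{eq:grid} gives $\rho=O(N^{-2})=O(n^{-1/3})$.

\subsection{An inefficient estimator}

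Let $\W\in\mathcal M$. Join two nonzero rows when they share a category. Since $r=1$, the rows in each connected component are parallel. The components form a separated family.

Replacing the components of size at most $s$ by zero costs at most $m\Psi(s)$ in squared error. At most $R=\lfloor\Psi(s)/s\rfloor$ components remain. In each one, the rows are $u_iv$, where $v\in[-1,1]^m$ is a longest row and $|u_i|\le1$.

Let $\mathcal F$ consist of the matrices whose rows are such multiples of at most $R$ vectors, with all $u_i$ and all entries of the vectors in $m^{-1}\mathbb Z\cap[-1,1]$. Then
\[
\log|\mathcal F|\le C(Rm+n)\log d,\qquad
y^2:=\min_{\M\in\mathcal F}\|\M-\W\|_F^2\le m\Psi(s)+4n/m .
\]
Let $\M^\circ$ attain this minimum, and let $\Wh$ be a point of $\mathcal F$ closest to $2\mathcal P_\Omega\mathbf X$. The entries of $\bXi=2\mathcal P_\Omega\mathbf X-\W$ are independent, centered and sub-Gaussian, with variance proxy $Cs$. So
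\[
z=\max_{\M\in\mathcal F\setminus\{\M^\circ\}}\frac{|\langle\bXi,\M-\M^\circ\rangle|}{\|\M-\M^\circ\|_F}
\]
satisfies $\E z^2\le Cs\log(2|\mathcal F|)$, with $z=0$ if $|\mathcal F|=1$. As in Lemma~\ref{lem:trunc}, $\|\Wh-\W\|_F\le y+2z$. The risk is therefore at most $C\rho\log d\le Cn^{-1/3}\log n$.

\subsection{The reduction}

We may assume $\gamma\le1/5$. Suppose a polynomial-time estimator has worst-case risk below $n^{-1/4-\gamma}$ for infinitely many $N$. Put $\tau=\gamma/2$, $V=10N$ and $k=\lfloor N^{1/2-\tau}\rfloor$. We construct a test whose errors tend to zero along these $N$.

\paragraph{Unfolding.}
Split the vertices into ten fixed parts of size $N$, and keep the hyperedges with one vertex in each part. Group the parts as $3+3+4$. This gives a binary array indexed by $[N^3]\times[N^3]\times[m]$. Under the null, its entries are independent fair bits. Under the alternative, they equal one on a product set $A\times B\times S$, and are independent fair bits elsewhere.

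\paragraph{Gaussian noise.}
Let $\theta=c/\sqrt{\log N}$ for a small constant $c>0$. Let $g_0,g_1$ be the densities of $N(0,1)$ and $N(\theta,1)$, conditioned on $|x|\le1/(2\theta)$. For large $N$ we have $g_1\le2g_0$.

Replace each one by a draw from $g_1$, and each zero by a draw from $2g_0-g_1$. A fair bit then has density $g_0$. For small $c$, removing the conditioning costs at most $N^{-11}$ in total variation per entry. There are $N^{10}$ entries, so we may treat the array as $\theta\mathbf 1_{A\times B\times S}$ plus standard Gaussian noise. The signal is absent under the null.

Add and subtract an independent standard Gaussian array, and divide by $\sqrt2$. This produces two copies with independent noise. Apply the same Haar orthogonal matrix to the last index of both copies, and multiply by $\sigma$. We obtain matrices $\Y,\Y'$, with rows indexed by $[N^3]^2$, a common mean $\W^0$, and independent $N(0,\sigma^2)$ noise.

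Under the null, $\W^0=0$. Under the alternative, the rows of $\W^0$ in $A\times B$ equal a vector $v$, and its other rows are zero. The direction of $v$ is uniform, and $\|v\|^2=\sigma^2\theta^2|S|/2$.

Call this planted block \emph{good} if each of the ten parts has between $k/20$ and $k/5$ clique vertices, and $\|v\|_\infty\le1$. The first condition holds with probability $1-o(1)$. It implies $\|v\|^2\asymp mN^{-4\tau}/\log N$, so the second also holds with probability $1-o(1)$. A good block satisfies
\[
\|\W^0\|_F^2\asymp\mu:=N^2k^{10}/\log N .
\]

\paragraph{Hiding the block.}
Extend each of the two attributes from $N^3$ levels to $K=2N^3$ levels. Put $t=\lfloor(N/k)^3\rfloor$. Independently sample $t$ triples from the law of $(|A|,|B|,v)$ conditioned on being good. This law is explicit and can be sampled by rejection.

Plant the corresponding blocks on pairwise disjoint sets of new levels in each attribute. They fit, since $t(k/5)^3\le N^3$. Keep $\Y$ on the old rows. On every new row, use its planted mean (or zero) plus fresh noise.

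Finally, permute the levels of each attribute uniformly and independently. Reveal each entry with probability $1/2$, and run the estimator. Undo the permutations, and let $\mathbf H$ be the restriction of its output to the old rows. The test declares a clique if $\mathbf H\ne0$ and
\[
\frac{\langle\mathbf H,\Y'\rangle}{\sigma\|\mathbf H\|_F}>\sqrt N .
\]

\paragraph{Analysis.}
Given $\W^0$ and $\mathbf H\neq0$, the statistic is normal with variance one and mean $\langle\mathbf H,\W^0\rangle/(\sigma\|\mathbf H\|_F)$. Under the null this mean is zero, so the error tends to zero.

Under the alternative, condition on the original block being good. Each category meets at most one planted block, so the full mean matrix $\W$ lies in $\mathcal M$. Also $\|\W\|_F^2\asymp t\mu$, and
\[
\frac{t\mu}{nm}\asymp\frac{N^{-3/2-7\tau}}{\log N},\qquad n^{-1/4-\gamma}\asymp N^{-3/2-12\tau}.
\]
Hence $\E\|\Wh-\W\|_F^2=o(t\mu)$.

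The $t+1$ triples are independent and identically distributed. After the permutations, their level sets are uniformly random disjoint sets of the given sizes. The noise and the mask are independent of them. The blocks are thus exchangeable, and the estimator's input does not depend on their labels. So the expected squared error on the rows of the original block is at most $1/(t+1)$ of the total, which is $o(\mu)$.

By Markov's inequality, with probability $1-o(1)$,
\[
\langle\mathbf H,\W^0\rangle\ge\tfrac12\|\W^0\|_F^2\qquad\text{and}\qquad\|\mathbf H\|_F^2\le Ct\mu .
\]
The mean of the statistic is then at least a constant times
\[
\frac{\sqrt{\mu/t}}\sigma\asymp\Big(\frac{k^{13}}{N^3\log N}\Big)^{1/2}.
\]
Since $\tau\le1/10$, the mean exceeds $N$ for large $N$. The test therefore detects the clique with probability $1-o(1)$, contradicting Assumption~\ref{a:hpc}. \qed

\end{document}
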